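# Root-$n$ Sliced Inverse Regression in Metric Spaces: A Linearity Condition and the Spaces That Satisfy It

Claude

*Autonomous unpublished manuscript*

*Abstract:* In this article, we study when the metric sliced inverse regression of Virta, Lee and Li (2022) attains the root-$n$ rate of its Euclidean predecessor. We work on a complete separable metric space, with a predictor distribution of full support and a bounded continuous kernel that may be indefinite. If the ridge parameter has a positive, non-resonant limit, the estimator is root-$n$ consistent under a metric linearity condition, and for complete regressions it is inconsistent otherwise. If the ridge parameter vanishes, the root-$n$ rate fails for a characteristic kernel, a noisy response, and an index that merges a non-atom with another point. Our main result identifies where the linearity condition holds. On a connected space, it holds for the distance to every point and for every Gaussian bandwidth if and only if the predictor is uniform on a sphere or a projective space, up to an increasing transformation of the distance. On any other connected space, the distance to some point violates it at all but a discrete set of bandwidths. No smoothness, symmetry, compactness or finite dimensionality is assumed.

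## 1. Introduction

Sufficient dimension reduction (SDR) replaces a predictor $X$ by a summary $\pi(X)$ such that
$$
Y\perp\!\!\!\perp X\mid \pi(X). \tag{1}
$$
For a linear summary $\beta^{\mathsf T}X$, sliced inverse regression (SIR; Li, 1991) finds directions of $\beta$ at the rate $n^{-1/2}$, without estimating the link function. The price is the *linearity condition*, which asks that $\mathrm E(X\mid\beta^{\mathsf T}X)$ be linear. Eaton (1986) settled the scope of this condition: for a standardized predictor, it holds for all $\beta$ exactly when $X$ is spherically distributed.

Nonlinear SDR (Lee, Li and Chiaromonte, 2013) lets $\pi$ be nonlinear and estimates it with a regularized kernel operator. Virta, Lee and Li (2022) carried this approach to metric spaces, using kernels that are functions of the distance. Their *metric sliced inverse regression* (MSIR) needs no linearity condition, but its rate is slower. They let the ridge parameter tend to zero and obtain $n^{-1/4}$, as did Li and Song (2017) for functional data. Choi, Tang and Li (2026) sharpened the rate of the closely related generalized SIR under eigenvalue decay conditions, again with a vanishing ridge.

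It has remained unclear whether the parametric rate of SIR survives in a metric space, and if so, in which spaces. The question has a practical side. The implementation of Virta et al. fixes the ridge at one fifth of the largest eigenvalue, so it does not vanish. Their Gaussian kernels need not be positive semi-definite on non-Euclidean spaces (Feragen, Lauze and Hauberg, 2015). Neither feature is covered by the existing theory.

In this article, we answer the question in two stages. We first show that root-$n$ consistency of MSIR is governed by a metric version of the linearity condition (Theorems 1 and 2). We then prove the counterpart of Eaton's theorem (Theorem 3). The role of $\beta^{\mathsf T}X$ is played by the *distance index* $d(X,a)$, which is the model simulated by Virta et al. and which reduces to a linear index on the sphere. Consider a complete, separable, connected metric space and a predictor of full support. The linearity condition holds for all distance indices and all bandwidths only if the space is a sphere or a projective space, up to a transformation of the distance, and the predictor is uniform. On those spaces it always holds. The proof constructs a smooth manifold from the statistical hypothesis alone.

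Our results draw on several lines of work. The first stage adapts the observation that an estimator can avoid inverting the covariance when its target lies in an invariant subspace of that covariance (Cook, Li and Chiaromonte, 2007). Our condition differs from that of Yeh, Huang and Lee (2009), which requires conditional means of kernel features to be linear in finitely many predictors. The list of spaces in the second stage is that of Wang (1952), who assumed an isometry group acting transitively on pairs of points at a given distance. Szabó (1990) obtained the simply connected members of the list for compact harmonic Riemannian manifolds, and Csikós and Horváth (2012) characterized harmonic manifolds by the volumes of intersections of balls. We assume neither a group nor a manifold, and we use Szabó's theorem in the last step. To our knowledge, the classification for general metric spaces is new. Our description of arbitrary indices on spheres (Theorem 4) is an application of theorems of Mendes and Radeschi (2020) and Münzner (1980, 1981).

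Section 2 sets up the estimator and the linearity condition. Section 3 gives the asymptotic theory, and Section 4 the classification. Section 5 revisits the data spaces of Virta et al., and Appendix A contains the proofs.

## 2. Metric SIR and a Linearity Condition

In this section, we write MSIR in a form that does not require a positive semi-definite kernel for the predictor. Let $X$ take values in a metric space $(\Omega,d)$, with distribution $P$.

**Assumption 1.** The space $(\Omega,d)$ is complete and separable, $P$ has full support, and the kernel $\kappa:\Omega\times\Omega\to\mathbb R$ is bounded, continuous and symmetric.

Full support can be arranged by shrinking $\Omega$. Our main examples are
$$
\kappa_\gamma(x,z)=\exp\{-\gamma\, d(x,z)^q\},\qquad \gamma>0, \tag{2}
$$
where $q>0$ is fixed throughout. The Gaussian kernel has $q=2$ and the Laplace kernel has $q=1$. We call $\gamma$ the bandwidth.

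Let $L_2^0(P)$ be the space of square integrable functions with mean zero. Define
$$
Kh(x)=\int\kappa(x,z)h(z)\,dP(z),\qquad Th=Kh-\int Kh\,dP .
$$
Each $Kh$ is a bounded continuous function, and $T$ is compact and self-adjoint on $L_2^0(P)$.

An *index* is a continuous map $\pi$ from $\Omega$ into a metric space. Its level sets are its *fibers*, and a function is *basic* if it is constant on every fiber. Let $\mathcal S_\pi$ be the subspace of $L_2^0(P)$ formed by the measurable functions of $\pi$. We assume (1) throughout. For a bounded measurable $g$, the function
$$
m_g(x)=\mathrm E\{g(Y)\mid X=x\}-\mathrm E\{g(Y)\}
$$
then belongs to $\mathcal S_\pi$. Some of our statements use the completeness condition of Lee et al. (2013).

**Assumption 2.** The functions $m_g$ are dense in $\mathcal S_\pi$.

Under this assumption, $\pi(X)$ generates the central $\sigma$-field. It holds when $\pi$ is real-valued and $Y=\pi(X)+\varepsilon$ with independent normal noise. Indeed, if $h\in\mathcal S_\pi$ is orthogonal to every $m_g$, then $\mathrm E\{h(X)e^{it\pi(X)}\}=0$ for all $t$, so $h=0$.

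Let $(X_i,Y_i)$, $i\le n$, be an i.i.d. sample. Write $g(\mathbf Y)$ for the vector with entries $g(Y_i)$, and similarly for functions of $X$. Let $\langle u,v\rangle_n=n^{-1}u^{\mathsf T}v$, with norm $\|\cdot\|_n$. Let $Q$ be the centering matrix and $G_n=n^{-1}Q\{\kappa(X_i,X_j)\}_{i,j}Q$. For a ridge parameter $\hat\tau$, put
$$
\hat f_g(x)=\big\langle\kappa(x,\mathbf X),\,(G_n+\hat\tau I)^{-1}Q\,g(\mathbf Y)\big\rangle_n. \tag{3}
$$

The MSIR predictors are of this form. Let $\kappa_Y$ be a bounded positive semi-definite response kernel, with normalized centered Gram matrix $G_Y$ and ridge $\hat\tau_Y$. Virta et al. take a unit left singular vector $v$ of
$$
(G_n+\hat\tau I)^{-1}G_Y(G_Y+\hat\tau_YI)^{-1}G_n ,
$$
and use the predictor $v^{\mathsf T}Q\kappa(x,\mathbf X)$. If the singular value is $s>0$, then $\sqrt n\,v=(G_n+\hat\tau I)^{-1}G_Yb$ for some $b$ with $\|b\|_n\le\|\kappa\|_\infty/(s\hat\tau_Y)$. The predictor is therefore $\sqrt n\,\hat f_g$, with $g=n^{-1}\sum_j(Qb)_j\kappa_Y(\cdot,Y_j)$. The reproducing kernel norm of $g$ stays bounded when $s\hat\tau_Y$ stays away from zero. For a response in $\{0,1\}$ there is a single predictor, proportional to $\hat f_g$ with $g(y)=y$.

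**Assumption 3.** The ridge $\hat\tau>0$ is a function of $X_1,\dots,X_n$ and converges in probability to some $\tau\in[0,\infty)$. If $\tau>0$, then $-\tau$ is not an eigenvalue of $T$. If $\tau=0$, then $G_n+\hat\tau I$ is invertible with probability tending to one.

The last two requirements exclude resonance with a negative eigenvalue, and they are automatic for a positive semi-definite kernel. The rule of Virta et al. has limit $\tau=0.2\,\lambda_{\max}(T)$.

**Definition 1.** MSIR is *root-$n$ consistent for $\pi$* if $\hat f_g(x)-\hat f_g(x')=O_p(n^{-1/2})$ for every bounded measurable $g$ and all $x,x'$ in a common fiber.

In words, the estimated predictors are functions of the true index up to an error of order $n^{-1/2}$.

**Definition 2.** The index $\pi$ satisfies the *linearity condition* for $\kappa$ if $Kh$ is basic for every $h\in\mathcal S_\pi$.

To explain the name, take a standardized Euclidean predictor, $\kappa(x,z)=x^{\mathsf T}z$, and $\pi(x)=\beta^{\mathsf T}x$. Then $Kh(x)=x^{\mathsf T}\mathrm E\{Xh(X)\}$. This is basic for all $h\in\mathcal S_\pi$ exactly when $\mathrm E(X\mid\beta^{\mathsf T}X)$ lies in the span of $\beta$, which is Li's condition.

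For the kernels (2), the condition depends little on the bandwidth.

**Lemma 1.** *Suppose Assumption 1 holds, and let $\pi$ be an index. Either $\pi$ satisfies the linearity condition for every $\kappa_\gamma$, or the set of $\gamma$ for which it does has no accumulation point in $(0,\infty)$.*

## 3. Asymptotic Theory

In this section, we treat a positive and a vanishing ridge in turn. We use the following richness condition.

**Assumption 4.** If $\nu$ is a finite signed measure with $\nu(\Omega)=0$ and $\int\kappa(\cdot,z)\,d\nu(z)$ is constant, then $\nu=0$.

For a positive semi-definite kernel this says that $\kappa$ is characteristic, and we use the same word in general. It plays the role of the denseness assumption of Virta et al.

**Theorem 1.** *Suppose Assumptions 1 and 3 hold with $\tau>0$. Put $f_{g,t}=K(T+tI)^{-1}m_g$.*

*(a) For every bounded measurable $g$, we have $\hat f_g-f_{g,\hat\tau}=O_p(n^{-1/2})$, both at each point and in $L_2(P)$. This holds uniformly over $g$ in the unit ball of any separable reproducing kernel Hilbert space with a bounded measurable kernel.*

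*(b) If $\pi$ satisfies the linearity condition, then MSIR is root-$n$ consistent for $\pi$. If Assumptions 2 and 4 also hold, the limits $f_{g,\tau}$ generate the central $\sigma$-field, up to null sets.*

*(c) Suppose $\pi$ violates the linearity condition. Under Assumption 2, there are $g$ and $x,x'$ in a common fiber such that $\hat f_g(x)-\hat f_g(x')$ has a nonzero limit in probability. Moreover, there is a binary response satisfying (1) for which this happens with the single MSIR predictor.*

Parts (a) and (b) need no range condition on the covariance operators and no smoothness of the link. By the uniformity in (a), they apply to the predictors computed from singular vectors. The bias in (c) can be reduced by shrinking the ridge, but the next theorem shows that the parametric rate is then lost.

**Theorem 2.** *Suppose Assumptions 1, 3 and 4 hold with $\tau=0$. Let $x\ne x'$ with $P(\{x\})=0$. Let $g$ be bounded and measurable, with $\mathrm{Var}\{g(Y)\mid X\}\ge\sigma^2>0$ almost surely. Then $\sqrt n\{\hat f_g(x)-\hat f_g(x')\}$ is not bounded in probability.*

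Consider a complete regression with a noisy response and a characteristic kernel, in which some fiber contains a non-atom and another point. Among the ridge sequences of Assumption 3, MSIR is then root-$n$ consistent if and only if $\tau>0$ and the linearity condition holds.

The negative statements concern MSIR at a fixed bandwidth, and they are not minimax bounds. For a non-binary response they concern the family (3) as a whole, and one particular member may still be unbiased.

## 4. Spaces That Satisfy the Linearity Condition

### 4.1 Distance indices

For $a\in\Omega$, the distance index is $\pi_a(x)=d(x,a)$. The *compact rank one symmetric spaces* are the round spheres (including the circle), the real, complex and quaternionic projective spaces, and the Cayley projective plane.

**Theorem 3.** *Let $(\Omega,d)$ be a complete, separable, connected metric space with more than one point, and let $P$ have full support. The following are equivalent.*

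*(i) For every $a\in\Omega$ and every $\gamma>0$, the index $\pi_a$ satisfies the linearity condition for $\kappa_\gamma$.*

*(ii) The joint distribution of $d(x,X)$ and $d(X,y)$ depends on $(x,y)$ only through $d(x,y)$.*

*(iii) There is a continuous strictly increasing $\varphi$ such that $(\Omega,\varphi\circ d)$ is isometric to a compact rank one symmetric space with its geodesic distance, and $P$ is its normalized volume.*

The transformation $\varphi$ allows, for instance, the chordal distance on a sphere. Compactness, finite dimensionality, smoothness and symmetry are all conclusions.

Connectedness cannot be dropped. The uniform distribution on any distance-regular graph satisfies (i) and (ii), and many such graphs are not distance-transitive (Brouwer, Cohen and Neumaier, 1989). The equivalence of (ii) and (iii) says that such examples have no connected analogue.

Theorems 1–3 combine as follows.

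**Corollary 1.** *In the setting of Theorem 3, use the kernel $\kappa_\gamma$ and a ridge satisfying Assumption 3. Let $Y=d(X,a)+\varepsilon$, with independent nondegenerate normal noise.*

*(a) If (iii) holds and $\tau>0$, then MSIR is root-$n$ consistent for $\pi_a$, for all $a$ and $\gamma$. The same is true for any other response with index $\pi_a$.*

*(b) If (iii) fails, there are a point $a$ and a set of bandwidths with no accumulation point in $(0,\infty)$ such that, for all other bandwidths and every $\tau>0$, MSIR is inconsistent for $\pi_a$ in the sense of Theorem 1(c).*

*(c) If $\tau=0$ and $\kappa_\gamma$ is characteristic, then MSIR fails to be root-$n$ consistent for some $\pi_a$, whether or not (iii) holds.*

### 4.2 General indices

We next describe all indices that satisfy the condition on the spaces just found. The fibers of an index are *equidistant* if the distance from a point to any given fiber is a basic function.

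A *Cartan–Münzner polynomial* is a homogeneous polynomial $F$ on $\mathbb R^{p+1}$ of degree $k\in\{1,2,3,4,6\}$ that satisfies $|\nabla F|^2=k^2|x|^{2k-2}$ and $\Delta F=c|x|^{k-2}$ for some constant $c$.

**Theorem 4.** *Suppose Theorem 3(iii) holds. There is a countable set of bandwidths outside which $\kappa_\gamma$ is characteristic and the following statements hold for every index $\pi$.*

*(a) The linearity condition holds if and only if $\mathcal S_\pi$ is the closed span of the nonconstant basic eigenfunctions of the Laplace–Beltrami operator.*

*(b) If $\Omega=S^p$ with $p\ge2$, it holds if and only if the fibers of $\pi$ are equidistant smooth submanifolds, possibly disconnected.*

*(c) If $\Omega=S^p$ with $p\ge2$, every real-valued index that satisfies it is a function of a Cartan–Münzner polynomial. Every such polynomial satisfies it.*

Degree one is Li's single-index model. Degree two gives the squared length of a projection, a symmetric pattern that classical SIR misses. Degree four includes indices whose fibers are not the orbits of any group of rotations (Ferus, Karcher and Münzner, 1981). Thus symmetry of the index is not needed for the root-$n$ rate, although Theorem 3 forces symmetry of the space.

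## 5. Examples

In this section, we apply the results to the three kinds of data considered by Virta et al.

### 5.1 The torus

Their simulations use a uniform predictor on the flat torus and the response $Y=d(X,a)+\varepsilon$. The torus is not homeomorphic to any space in Theorem 3. Since translations act transitively, Corollary 1(b) applies to every $a$. With the geodesic metric and a positive non-resonant ridge limit, MSIR is therefore asymptotically biased in both of their models, at all but a discrete set of bandwidths.

Each Fourier coefficient of $\kappa_\gamma$ is analytic in $\gamma$ and positive for large $\gamma$. Hence the kernel is characteristic for all but countably many $\gamma$, and Theorem 2 then rules out the root-$n$ rate for a vanishing ridge. By contrast, the indices $k^{\mathsf T}x \bmod 1$, $k\in\mathbb Z^2$, satisfy the linearity condition, by translation invariance.

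### 5.2 Positive definite matrices

Under the affine invariant or the log-Euclidean metric, the positive definite matrices form a complete, connected, noncompact space. Corollary 1(b) thus applies to every predictor distribution of full support. The same is true in Euclidean space.

### 5.3 Compositions

A uniform predictor on the whole sphere satisfies Corollary 1(a). Square-root compositions, however, fill only the closed positive orthant of the sphere. The orthant is contractible, so Corollary 1(b) applies to any distribution with that support. The Hamming cube used for dichotomized compositions is disconnected and lies outside Theorem 3. With the uniform distribution, it satisfies the linearity condition for every distance index, by symmetry.

## Appendix A. Proofs of the Theoretical Results

We use two elementary facts. First, a bounded continuous basic function belongs to $\mathcal S_\pi$ after centering. Indeed, $P$ is carried by countably many compact sets, and on each of them the function is a continuous function of $\pi$. Second, a bounded self-adjoint operator that preserves a closed subspace also preserves its orthogonal complement. If it is invertible, it therefore maps the subspace onto itself.

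**Proof of Lemma 1.** Suppose the condition fails for one bandwidth. Then there are $h\in\mathcal S_\pi$ and $x,x'$ in a common fiber for which
$$
\gamma\mapsto\int\{\kappa_\gamma(x,z)-\kappa_\gamma(x',z)\}h(z)\,dP(z)
$$
is not identically zero. This function is holomorphic for $\operatorname{Re}\gamma>0$, so its zeros do not accumulate there. ∎

**Proof of Theorem 1.** *(a)* We allow $g$ to be a bounded measurable map into a separable Hilbert space. Taking $g$ to be the feature map then gives the uniform statement.

Let $\tilde\kappa$ be $\kappa$ centered in both arguments under $P$, and let $\tilde G_n=n^{-1}\{\tilde\kappa(X_i,X_j)\}_{i,j}$. Then $G_n=Q\tilde G_nQ$, and $\|G_n-\tilde G_n\|\le2\|\tilde G_n\mathbf 1\|_n\to0$ in probability. Koltchinskii and Giné (2000, Theorem 3.1) show that, for a square integrable symmetric kernel, the spectrum of the normalized kernel matrix with its diagonal removed converges almost surely to the spectrum of the integral operator. The diagonal of $\tilde G_n$ is $O(1/n)$. Hence, for a small $\delta>0$,
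$$
\sup_{|t-\tau|\le\delta}\|(G_n+tI)^{-1}\|=O_p(1). \tag{4}
$$

For $|t-\tau|\le\delta$, define
$$
\beta_t(x,y)=t^{-1}\Big\{g(y)-\mathrm Eg(Y)-f_{g,t}(x)+\int f_{g,t}\,dP\Big\}.
$$
Its conditional mean given $X$ is $(T+tI)^{-1}m_g$. Thus $\mathrm E\beta_t(X,Y)=0$ and $\mathrm E\{\kappa(x,X)\beta_t(X,Y)\}=f_{g,t}(x)$. Let $\boldsymbol\beta_t$ be the vector with entries $\beta_t(X_i,Y_i)$, and put
$$
e_t(x)=\langle\kappa(x,\mathbf X),Q\boldsymbol\beta_t\rangle_n-f_{g,t}(x).
$$
Direct substitution gives $(G_n+tI)Q\boldsymbol\beta_t=Qg(\mathbf Y)+Qe_t(\mathbf X)$. Taking $t=\hat\tau$, we obtain
$$
|\hat f_g(x)-f_{g,\hat\tau}(x)|\le|e_{\hat\tau}(x)|+\|\kappa\|_\infty\,\|(G_n+\hat\tau I)^{-1}\|\;\|e_{\hat\tau}(\mathbf X)\|_n. \tag{5}
$$

For fixed $t$, the error $e_t(x)$ is a centered average of bounded i.i.d. terms, minus a bounded multiple of the average of $\boldsymbol\beta_t$. So $\mathrm E|e_t(x)|^2\le C/n$, uniformly in $x$. The same bound holds at $x=X_i$, since the $i$th summand contributes $O(1/n)$.

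By the Neumann series, $t\beta_t$ is a power series in $t-\tau$ whose $k$th coefficient has supremum norm at most $C^{k+1}$. The error $e_t$ is linear in $\beta_t$. By Minkowski's inequality, both moment bounds therefore hold with a supremum over $|t-\tau|\le\delta$ inside the expectation, provided $\delta$ is small. Now (4) and (5) give (a).

*(b)* Under the linearity condition, $T$ preserves $\mathcal S_\pi$, and hence so does $(T+tI)^{-1}$. Thus $f_{g,t}$ is basic for all $t$ near $\tau$, and (a) gives root-$n$ consistency.

Assumption 4 makes $T$ injective, so $T(T+\tau I)^{-1}$ maps $\mathcal S_\pi$ onto a dense subspace of itself. Under Assumption 2, the centered functions $f_{g,\tau}$ are then dense in $\mathcal S_\pi$.

*(c)* Put $R=(T+\tau I)^{-1}$, and suppose $KRh$ is basic for all $h$ in a set whose span is dense in $\mathcal S_\pi$. By continuity, this holds for all $h\in\mathcal S_\pi$. Then $TR=I-\tau R$ preserves $\mathcal S_\pi$, so $R\mathcal S_\pi=\mathcal S_\pi$. Consequently $Kh$ is basic for every $h\in\mathcal S_\pi$, contrary to the hypothesis.

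Under Assumption 2, it follows that some $f_{g,\tau}$ is not basic. Since $f_{g,t}$ is continuous in $t$, part (a) gives the first claim. For the second claim, apply the same argument to the centered functions $\eta\circ\pi$, where $\eta$ is continuous with values in $[1/4,3/4]$. Their span is dense in $\mathcal S_\pi$, and each is the function $m_g$ of a binary response with success probability $\eta\{\pi(X)\}$. ∎

**Proof of Theorem 2.** Put $\chi=\kappa(x,\cdot)-\kappa(x',\cdot)$ and $w=(G_n+\hat\tau I)^{-1}Q\chi(\mathbf X)$. Then $\hat f_g(x)-\hat f_g(x')=\langle w,g(\mathbf Y)\rangle_n$.

We first show that $\|w\|_n\to\infty$ in probability. For a bounded $h\in L_2^0(P)$, the law of large numbers gives
$$
\langle w,(G_n+\hat\tau I)h(\mathbf X)\rangle_n\to\langle\chi,h\rangle,\qquad \|(G_n+\hat\tau I)h(\mathbf X)\|_n\to\|Th\|
$$
in probability. By the Cauchy–Schwarz inequality, it suffices to show that no constant $C$ satisfies $|\langle\chi,h\rangle|\le C\|Th\|$ for all such $h$.

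If one did, the Riesz theorem would give $u\in L_2^0(P)$ with $\langle\chi,h\rangle=\langle u,Th\rangle$ for all such $h$. Then $\chi-Ku$ would be constant almost everywhere, and hence everywhere. This contradicts Assumption 4 for $\nu=\delta_x-\delta_{x'}-uP$, which has total mass zero and satisfies $\nu(\{x\})=1$.

Now condition on $X_1,\dots,X_n$. Let $W=\sqrt n\langle w,g(\mathbf Y)\rangle_n$, and let $W'$ be a conditionally independent copy. Then $W-W'=n^{-1/2}\sum_iw_i\xi_i$, where the $\xi_i$ are independent, symmetric and uniformly bounded, with variances at least $2\sigma^2$. The variance $s^2$ of $W-W'$ is thus at least $2\sigma^2\|w\|_n^2$, and its fourth moment is at most $Cs^4$.

The Paley–Zygmund inequality gives $|W-W'|\ge s/2$ with conditional probability at least some constant $c>0$. So $|W|\ge s/4$ with conditional probability at least $c/2$, while $s\to\infty$ in probability. ∎

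**Proof of Theorem 3.** Call a function *radial about $a$* if it is basic for $\pi_a$. Let $K_\rho$ be the integral operator with kernel $\rho\{d(x,z)\}$, and let $B(x,r)$ denote a closed ball. Steps 1 and 2 prove that (i) implies (ii). Steps 3–6 prove that (ii) implies (iii).

*Step 1: compactness.* Assume (i), and let $d(x,a)=d(x',a)$ and $h\in\mathcal S_{\pi_a}$. The images of the signed measure $hP$ under $d(x,\cdot)^q$ and $d(x',\cdot)^q$ have the same Laplace transform, so they coincide. Hence $K_\rho h$ is radial about $a$ for every bounded continuous $\rho$.

Take $h=\mathbb 1_{B(a,r)}/P\{B(a,r)\}-1$ and let $r\to0$. Then $K_\rho h\to\rho\{d(\cdot,a)\}-K_\rho1$ pointwise, so $K_\rho1$ is radial about every $a$. By connectedness, any two points are equidistant from some $a$. Thus $K_\rho1$ is constant, and the distribution $\mu$ of $d(x,X)$ does not depend on $x$. This last property also follows from (ii), on taking $x=y$.

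Under either (i) or (ii), all balls of a given positive radius therefore have the same positive probability. So $\Omega$ is totally bounded, and hence compact. Let $D$ be its diameter. The range of $d(x,\cdot)$ is connected and equals the support of $\mu$, so it is $[0,D]$ for every $x$.

*Step 2: from (i) to (ii).* By Step 1, each $K_\rho$ preserves the continuous functions that are radial about a given point. Let $\rho_1,\rho_2,\rho_3$ be continuous, and let $F$ be the kernel of $K_{\rho_1}K_{\rho_2}K_{\rho_3}+K_{\rho_3}K_{\rho_2}K_{\rho_1}$. It is continuous and symmetric, and $F(\cdot,a)$ is radial about $a$ for each $a$. We claim that $F(a,a)$ is constant.

Fix $t\in(0,D]$, and let $u_t(a)$ be the common value of $F(x,a)$ over the points $x$ with $d(x,a)=t$. By compactness, $u_t$ is continuous. By symmetry, $u_t(a)=u_t(b)$ whenever $d(a,b)=t$.

Fix $a_0$, and let $E$ be the closed set $\{u_t=u_t(a_0)\}$. A point at distance exactly $t$ from $E$ would belong to $E$, so there is no such point. By connectedness, every point is within distance $t$ of $E$. As $t\to0$, we have $u_t(a)-F(a,a)\to0$ uniformly in $a$. The claim follows from the uniform continuity of $F$.

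The kernel of $K_{\rho_2}K_{\rho_3}$ at $(x,a)$ has the form $H_a\{d(x,a)\}$, with $H_a$ continuous on $[0,D]$. Thus $F(a,a)=2\int\rho_1H_a\,d\mu$. This does not depend on $a$, for any $\rho_1$, and $\mu$ has support $[0,D]$. So $H_a$ does not depend on $a$. Since $\rho_2$ and $\rho_3$ are arbitrary, (ii) follows.

*Step 3: a geodesic metric.* Assume (ii). Comparing the supports of the joint distributions gives a transfer property:

**(T)** If $d(x,y)=d(x',y')$ and $z\in\Omega$, there is $z'$ with $d(x',z')=d(x,z)$ and $d(z',y')=d(z,y)$.

We first show that closed balls are connected. Let $d(x,y)=r\in(0,D)$. In a compact connected metric space, each component of a proper closed subset meets the boundary of that subset. So the component of $x$ in $B(x,r)$ contains a point at distance $r$ from $x$. For each $\epsilon>0$, that point is joined to $x$ inside $B(x,r)$ by a chain with steps shorter than $\epsilon$. Applying (T) one step at a time produces such a chain from $y$ to $x$. Hence each closed ball is $\epsilon$-chain connected for every $\epsilon$, and being compact, it is connected.

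For $s,t\in[0,D]$, the union of the balls $B(y,t)$ over $y\in B(x,s)$ is compact and connected. By (T), whether it contains $z$ depends only on $d(x,z)$. It is therefore a ball, whose radius we denote by $s\oplus t\in[0,D]$:
$$
d(x,z)\le s\oplus t\iff \text{some } y \text{ has } d(x,y)\le s \text{ and } d(y,z)\le t. \tag{6}
$$
By (6), the operation $\oplus$ is associative, commutative and nondecreasing, with neutral element $0$. It is right continuous in each argument, by compactness.

For left continuity, let $s\in(0,D]$. The open ball of radius $s$ about $y$ is not closed, so some point at distance $s$ from $y$ is a limit of points at smaller distance. By (T), every point at distance $s$ from $y$ is such a limit. Approximating $x$ in this way in a triple that attains $s\oplus t$ gives left continuity. By monotonicity, $\oplus$ is jointly continuous. Finally, connectedness shows that for each $e>0$, some finite sum $e\oplus\dots\oplus e$ equals $D$.

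The representation theorem of Ling (1965) states that an operation with these properties is truncated addition in a suitable scale. That is, there is an increasing homeomorphism $\varphi:[0,D]\to[0,1]$ with
$$
\varphi(s\oplus t)=\min\{\varphi(s)+\varphi(t),1\}.
$$
(A similar change of scale appears in the work of Zeuner (1989) on hypergroups.) By (6), $\varphi\circ d$ is a metric in which any two points have a midpoint. A compact space with midpoints is geodesic.

We now replace $d$ by $\varphi\circ d$, and keep the notation $D$ and $\mu$. Properties (ii) and (T) persist. Applying (T) to points on a minimizing geodesic of length $D$ shows that

**(E)** every minimizing geodesic extends to a minimizing geodesic of length $D$ with the same starting point.

*Step 4: a Euclidean embedding.* We use an embedding by eigenfunctions, as is done for harmonic manifolds (Besse, 1978, Chapter 6). Let $L=K_\rho$ with $\rho(t)=e^{-t}$, acting on $L_2(P)$. By (ii), the kernel of each power $L^j$, $j\ge1$, is a continuous function of $d$.

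Let $\lambda\ne0$ be an eigenvalue of $L$. Its eigenspace is finite-dimensional and consists of continuous functions. The projection onto it is a limit of operators $Lp_m(L)L$, where the polynomials $p_m$ converge uniformly on the spectrum to $\lambda^{-2}\mathbb 1_{\{\lambda\}}$. The kernels of these operators converge uniformly, so the kernel of the projection is a function of $d$.

These eigenspaces separate points. Indeed, if they do not separate $x$ and $y$, then $\rho\{d(x,\cdot)\}-\rho\{d(y,\cdot)\}$ is orthogonal to all of them and to the null space of $L$. It therefore vanishes, and $x=y$.

Let $\Phi:\Omega\to\mathbb R^N$ list orthonormal bases of finitely many of these eigenspaces. Then $\langle\Phi x,\Phi y\rangle$ is a function of $d(x,y)$, and so $|\Phi x-\Phi y|^2=\psi\{d(x,y)\}$ for some $\psi$.

Let $c:[0,D]\to\Omega$ be a minimizing geodesic, let $\Gamma=\Phi\circ c$, and let $V$ be the span of the range of $\Gamma$. The inner product $\langle\Gamma(s),\Gamma(t)\rangle$ depends only on $|s-t|$, so $\Gamma$ is a screw line in the sense of von Neumann and Schoenberg (1941). We recall why it is analytic. For small $r\ge0$, the vectors $\Gamma(t)$ with $t\le D-r$ span $V$, and $\Gamma(t)\mapsto\Gamma(t+r)$ extends to an orthogonal map $U_r$ of $V$. These maps are continuous in $r$ and satisfy $U_rU_{r'}=U_{r+r'}$. Thus $U_r=e^{rA}$ with $A$ skew-symmetric, and $\Gamma(t)=e^{tA}\Gamma(0)$.

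It follows that $\psi$ is analytic, with $\psi(t)=|A\Gamma(0)|^2t^2+O(t^4)$. The leading coefficient is positive unless $\Phi$ is constant. Choose $\Phi$ nonconstant. Then $\psi$ has finitely many zeros in $(0,D]$, and adding finitely many eigenspaces removes them. After rescaling, $\Phi$ is injective and $\psi(t)=t^2+O(t^4)$. So $\Phi$ is a homeomorphism onto $\Sigma=\Phi(\Omega)$ that preserves lengths of curves. We identify $\Omega$ with $\Sigma$, so that $d$ is the intrinsic distance of $\Sigma$.

We record one more consequence. Given $\epsilon\in(0,D]$, analyticity lets us choose $t_1,\dots,t_m\in[0,\epsilon]$ such that the $\Gamma(t_i)$ form a basis of $V$. Then $\Gamma(t)=\sum_ib_i(t)\Gamma(t_i)$ with analytic coefficients $b_i$. All minimizing geodesics of length $D$ have the same inner products, so each such geodesic $c$ satisfies
$$
c(t)=\sum_{i=1}^mb_i(t)\,c(t_i),\qquad 0\le t\le D. \tag{7}
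$$

*Step 5: smoothness.* Call a point of $\Sigma$ *regular* if $\Sigma$ is a smooth submanifold near it. To find one such point, we use an idea of Kirchheim and Preiss (2002). The polynomials
$$
z\mapsto\int|z-y|^{2k}\,dP(y)-\int\psi^k\,d\mu,\qquad k\ge1,
$$
vanish on $\Sigma$. If they all vanish at $z\in\mathbb R^N$, then $|z-X|^2$ has the distribution of $\psi$ under $\mu$. The support of that distribution contains $0$, so $z\in\Sigma$. Thus $\Sigma$ is a real algebraic set, and every nonempty real algebraic set has a regular point (Whitney, 1957).

Choose $t_*\in(0,D]$ with $\psi'>0$ on $(0,t_*)$. We show that every point within distance $t_*$ of a regular point $y$ is regular. Let $\Pi$ be the orthogonal projection onto the tangent space at $y$. This space has positive dimension, because $\Sigma$ has no isolated points.

Near $y$, the distance $d$ is the Riemannian distance of the submanifold. For small $\epsilon$, the minimizing geodesics of length $\epsilon$ from $y$ are therefore the Riemannian geodesics $c_u$, where $u$ ranges over the unit tangent vectors. They depend smoothly on $u$. By (E) and (7), each extends uniquely to a minimizing geodesic of length $D$, and $c_u(t)$ is a smooth $\mathbb R^N$-valued function of $(t,u)$. The points $c_u(t)$ with $0<t<t_*$ make up the relatively open set $\{x\in\Sigma:0<d(y,x)<t_*\}$.

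Fix such a point $x=c_u(t)$. For $z\in\Sigma$ near $y$, we have $d(z,x)=\psi^{-1}(|z-x|^2)$, where $\psi$ is inverted on $(0,t_*)$. This function of $z$ is smooth and $1$-Lipschitz, and it decreases at unit rate along $c_u$. Its gradient at $y$ is therefore $-u$. Differentiating $\psi\{d(z,x)\}=|z-x|^2$ at $z=y$ gives
$$
\Pi\{c_u(t)-y\}=\tfrac12\psi'(t)\,u .
$$
Hence the map $(t,u)\mapsto c_u(t)$, for $0<t<t_*$, has the left inverse
$$
z\mapsto\Big(\psi^{-1}(|z-y|^2),\ \frac{\Pi(z-y)}{|\Pi(z-y)|}\Big),
$$
which is smooth on an open subset of $\mathbb R^N$. The map is thus a smooth embedding, and all points of its image are regular.

The radius $t_*$ does not depend on $y$. By connectedness, every point is regular. So $\Omega$ is a compact Riemannian manifold without boundary, of some dimension $p\ge1$, and $d$ is its Riemannian distance.

*Step 6: identification.* For continuous $f$, Fubini's theorem gives, as $r\to0$,
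$$
\int f(x)\,\mathrm{vol}\,B(x,r)\,dP(x)=\int\!\!\int_{B(y,r)}f\,dP\,d\mathrm{vol}(y)=\mu([0,r])\Big\{\int f\,d\mathrm{vol}+o(1)\Big\}.
$$
The volume of $B(x,r)$ is asymptotic to a constant multiple of $r^p$, uniformly in $x$. Dividing by the same identity for $f=1$ shows that $P$ is the normalized volume.

If $p=1$, then $\Omega$ is a circle, so let $p\ge2$. By (E), the injectivity radius equals the diameter, which means that $\Omega$ is a Blaschke manifold. Let $f=\eta\{d(\cdot,y)\}$, where $\eta$ is smooth and supported in $(0,D)$. By (ii), the average of $f$ over $B(x,r)$ depends only on $r$ and $d(x,y)$. This average equals $f(x)+r^2\Delta f(x)/\{2(p+2)\}+o(r^2)$, so $\Delta f(x)$ depends only on $d(x,y)$. Hence geodesic spheres of radius less than $D$ have constant mean curvature, which means that $\Omega$ is harmonic.

We now use two published results. A Blaschke manifold of dimension $p\ge2$ is either simply connected or diffeomorphic to $\mathbb{RP}^p$ (Besse, 1978, Chapters 5 and 7). A compact simply connected harmonic manifold is a rank one symmetric space (Szabó, 1990). In the simply connected case, (iii) follows at once. In the other case, the universal cover is harmonic and diffeomorphic to $S^p$, so it is a round sphere. Its only isometric involution without fixed points is the antipodal map, and $\Omega$ is the standard $\mathbb{RP}^p$.

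*Step 7: from (iii) to (i).* In a compact rank one symmetric space, the isometries fixing $a$ act transitively on each sphere about $a$. They preserve $d$, $P$ and every $h\in\mathcal S_{\pi_a}$. They therefore preserve $K_\rho h$, which is thus radial about $a$. ∎

**Proof of Corollary 1.** Part (a) follows from Theorems 3 and 1(b). For (b), Theorem 3 gives a point $a$ for which the linearity condition fails at some bandwidth. Lemma 1 and Theorem 1(c) then apply, since the model satisfies Assumption 2.

For (c), the connected space $\Omega$ is uncountable, so it contains a point $x$ that is not an atom. Take any $x'\ne x$, and a point $a$ equidistant from the two. Apply Theorem 2 with $g(y)=\cos y$, whose conditional variance is bounded below. ∎

**Proof of Theorem 4.** *(a)* Let $V_0,V_1,\dots$ be the Laplace eigenspaces, with $V_0$ the constants. On a compact rank one symmetric space, the operator with kernel $\kappa_\gamma$ acts on $V_k$ as the scalar
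$$
\lambda_k(\gamma)=\int e^{-\gamma t^q}\phi_k(t)\,d\mu(t),
$$
where $\phi_k$ is the zonal function of $V_k$, written as a function of $d$. The $\phi_k$ are distinct and nonzero. By uniqueness of Laplace transforms, the $\lambda_k$ are distinct nonzero analytic functions of $\gamma$. Outside a countable set of bandwidths, their values are thus distinct and nonzero. For such $\gamma$, a measure $\nu$ as in Assumption 4 annihilates every $V_k$, so it is zero.

If the linearity condition holds, then $T$ preserves $\mathcal S_\pi$, which is therefore the orthogonal sum of the spaces $\mathcal S_\pi\cap V_k$. Each $f\in\mathcal S_\pi\cap V_k$ equals $Kf/\lambda_k$, so it is basic. The converse holds because $K$ is continuous from $L_2(P)$ to the supremum norm.

*(b)* A polynomial algebra on $\mathbb R^{p+1}$ is *Laplacian* if it contains $|x|^2$ and is closed under the Euclidean Laplacian. It is *maximal* if it contains every polynomial that is constant on its common level sets. Mendes and Radeschi (2020) prove that the level sets of a maximal Laplacian algebra partition $S^p$ into equidistant smooth submanifolds. Conversely, they prove that the homogeneous polynomials constant on the parts of such a partition generate a maximal Laplacian algebra that separates the parts.

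Suppose the linearity condition holds. By (a), the harmonic components of a continuous basic function are basic. Smoothing with the heat kernel approximates such a function uniformly, so the basic spherical harmonics separate the fibers. Let $\mathcal A$ be the algebra spanned by the homogeneous polynomials whose restrictions to $S^p$ are basic. It is spanned by the products $|x|^{2j}h$ with $h$ a basic homogeneous harmonic polynomial, so it is Laplacian. Its level sets are the dilates of the fibers of $\pi$, so it is maximal. The fibers are therefore equidistant smooth submanifolds.

Conversely, suppose the fibers have this form. The harmonic components of a homogeneous polynomial $f$ are, on the sphere, linear combinations of the polynomials $\Delta^if$. So they are basic when $f$ belongs to the associated Laplacian algebra. By the Stone–Weierstrass theorem, the nonconstant basic harmonics span a dense subspace of $\mathcal S_\pi$, and (a) applies.

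*(c)* Let $\pi$ be real-valued and nonconstant, and let it satisfy the condition. Choose a nonconstant basic eigenfunction $f$. Every smooth basic $f'$ satisfies $df\wedge df'=0$. Otherwise $(f,f')$, and hence $\pi$, would be injective on a small two-dimensional disc, which is impossible for a continuous real function.

On the sphere, $|\nabla f|^2=\tfrac12\Delta(f^2)-f\Delta f$ is basic by (a). Near a regular point of $f$, both $|\nabla f|^2$ and $\Delta f$ are therefore functions of $f$, which means that the level sets of $f$ are locally isoparametric. Münzner (1980, 1981) shows that such a local family consists of open pieces of the level sets of a Cartan–Münzner polynomial $F$. He also shows that the level sets of $F$ in $S^p$ are connected, and are parallel hypersurfaces together with their two focal submanifolds.

Each basic eigenfunction $f'$ thus satisfies $dF\wedge df'=0$ on an open set, and hence everywhere by analyticity. It is constant on the regular level sets of $F$, and on the focal ones by continuity. Since these eigenfunctions separate the fibers, $\pi$ is a function of $F$.

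Conversely, let $F$ be a Cartan–Münzner polynomial. On the sphere, $|\nabla F|^2$ is quadratic in $F$ and $\Delta F$ is affine in $F$. The polynomials in $F$ of degree at most $j$ therefore form a finite-dimensional space that is invariant under $\Delta$, and this space is spanned by basic eigenfunctions. The union of these spaces is dense among the square integrable functions of $F$, so (a) applies. ∎
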